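# Stabilization of Discrete MDL and the Arithmetic of the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which priors guarantee that the two-part MDL estimator changes only finitely often, however the models are assigned to the weights. For computable measures, this holds if and only if no ratio of two weights is *weakly computable*, that is, a difference of two enumerable reals. So no semicomputable prior gives the guarantee, while some limit computable priors do. If the models have independent symbols, the forbidden ratios are exactly the weakly computable reals that are not Martin-Löf random. For enumerable semimeasures, both criteria hold relative to the halting problem. Finally, we construct an enumerable universal prior on programs under which MDL over all computable measures stabilizes almost surely, for every computable source.

**Keywords.** Minimum Description Length, Stabilization, Hybrid MDL, Weakly Computable Reals, Martin-Löf Randomness, Universal Induction.

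## 1 Introduction

The Minimum Description Length (MDL) principle returns a single model of the data, and one would like this model to become final at some point. Suppose that two statisticians watch a fair coin. Both allow for fairness, but one suspects a small bias towards heads and the other a small bias towards tails. Their predictions soon agree. Yet a referee who chooses between them by MDL may change sides forever. Whether this can happen depends on the exact ratio of the two prior weights.

Poland and Hutter [PH04, PH05] proved that static and dynamic MDL predictions converge for every countable class containing the truth. Their third predictor, *hybrid* MDL, needs the estimator to *stabilize*. They gave two measures for which suitably tuned weights prevent this [PH04, Ex. 6.2]. Leike and Hutter [LH14] showed that under equal weights any sufficiently stochastic source has a rival causing the same failure. Positive results restrict the models, for instance to i.i.d. ones [BC91]. Later convergence theorems for general classes concern the predictions [Hut09, Mlv20, LMTY26], and do not give stabilization.

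We turn the example around and fix the weights first. *For which priors is there no such example?* If arbitrary models are admitted, every prior fails. But the classes of interest in universal induction consist of computable measures or enumerable semimeasures, and for these the question has an exact answer. To our knowledge it has not been considered before. The answer involves the weakly computable reals [AWZ00] and their nonrandom members, which have been studied in computability theory [RZ05, BL17, Mil17].

Section 2 fixes notation, and Section 3 reduces the question to pairs of models. Sections 4, 5 and 6 answer it for computable measures, factorizable measures and enumerable semimeasures. In Section 7 we build a universal prior that stabilizes MDL. Section 8 concludes.

## 2 Prerequisites and Notation

We use the notation of [PH04] with the alphabet $\{0,1\}$. A *semimeasure* is a nonnegative function on strings with $\nu(\epsilon)\le1$ and $\nu(x)\ge\nu(x0)+\nu(x1)$. It is a *measure* if both are equalities, and *enumerable* if it is lower semicomputable. It is *factorizable* if $\nu(x_{1:n})=\prod_{t\le n}\nu_t(x_t)$ for semimeasures $\nu_t$ on the alphabet. We write $\mathcal M$ for the enumerable semimeasures and $\tilde{\mathcal M}$ for the computable measures. The Bernoulli measure giving probability $\vartheta$ to the symbol 1 is $P_\vartheta$, and $\lambda=P_{1/2}$.

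Data are drawn from a measure $\mu$. For a semimeasure $\nu$, the quotient $\nu(x_{1:t})/\mu(x_{1:t})$ is a nonnegative supermartingale. It therefore has a finite limit $Z_\nu$ almost surely (a.s.), and by Ville's inequality it ever reaches a level $L$ with probability at most $1/L$.

**2.1 Weakly Computable and Random Reals.** A real is *weakly computable* (or d.c.e.) if it is the limit of a computable sequence of rationals $c_k$ of finite variation, $\sum_k|c_k-c_{k-1}|<\infty$. Let $W$ be the set of these reals. By [AWZ00], $W$ consists of the differences of lower semicomputable reals, it is a field, and it is a proper subset of the limit computable reals.

Let $R$ be the set of Martin-Löf random reals. It contains Chaitin's lower semicomputable number $\Omega$. By Solovay's criterion, $c\notin R$ if and only if $c$ lies in infinitely many members of a computable sequence of rational open intervals of finite total length [DH10]. We write $W'$ and $R'$ for the same sets relative to the halting problem $\emptyset'$.

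An *approximation* of $c>0$ will mean a sequence of positive rationals of finite variation with $c_0=1$ and limit $c$. Every positive $c\in W$ has a computable one.

**2.2 Lemma.** *From an approximation $(c_k)$ of $c$ one can compute rationals $\alpha_k,\beta_k\in(0,1)$, $k\ge1$, with*
$$\tfrac12\le\frac{1-\alpha_k}{1-\beta_k}\le2,$$
*such that $A_k=\alpha_1\cdots\alpha_k$ and $B_k=\beta_1\cdots\beta_k$ satisfy $A_k/B_k=c_k$ and have positive limits $A$ and $B$. In particular $A=cB$.*

**Proof.** Let $q_k=c_k/c_{k-1}$ and $\gamma_k=(1-2^{-k})\min\{q_k,q_k^{-1}\}$. Then $\sum_k(1-\gamma_k)<\infty$. Set $\alpha_k=\gamma_k\min\{1,q_k\}$ and $\beta_k=\gamma_k\min\{1,q_k^{-1}\}$. Their quotient is $q_k$, and both lie in $[\gamma_k^2,\gamma_k]$. ∎

## 3 Stabilization and Ties

A *prior* is a sequence $(w_i)_{i\ge1}$ of positive reals with sum at most 1. Its *odds* are the numbers $w_j/w_i$ with $i\ne j$. Given a class $(\nu_i)_{i\ge1}$, the *maximizing element* $\nu^x$ attains $\varrho(x)=\max_iw_i\nu_i(x)$. Equalities are resolved by any fixed order of the indices. MDL *stabilizes* on a sequence if the maximizing index is eventually constant.

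**3.1 Definition.** A prior is *safe* for a set $\mathcal S$ of semimeasures if MDL stabilizes $\mu$-a.s. for every class $(\nu_i)$ of members of $\mathcal S$ and every measure $\mu$ in that class.

The next lemma rests on a standard tail argument, compare [Hut09].

**3.2 Lemma.** *Let the class contain $\mu$. Almost surely only finitely many indices are ever maximizing. If MDL does not stabilize, then a.s. two indices $i\ne j$ are maximizing infinitely often, and with $c=w_j/w_i$ they satisfy:*

*(i) $Z_{\nu_i}=cZ_{\nu_j}>0$;*

*(ii) the sign of $\nu_i(x_{1:t})-c\nu_j(x_{1:t})$, taken in $\{-1,0,1\}$, is not eventually constant.*

**Proof.** A maximizing index has $w_i\nu_i\ge w_\mu\mu$. This ever happens with probability at most $w_i/w_\mu$, so the first claim follows from the Borel–Cantelli lemma. Two indices that are maximizing infinitely often have $w_iZ_{\nu_i}=w_jZ_{\nu_j}\ge w_\mu$. If the sign became constant, one of them would always be preferred to the other. ∎

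We call the event (i) a *tie at $c$*.

The lemma also explains the behaviour of the hybrid predictor $\varrho^{\rm hyb}(a|x)=\nu^{xa}(xa)/\nu^x(x)$. Let $i_t$ be the maximizing index for $x_{1:t}$. Since $\varrho/\mu$ has a positive limit,
$$\frac{\varrho^{\rm hyb}(x_t|x_{<t})}{\mu(x_t|x_{<t})}=\frac{w_{i_{t-1}}}{w_{i_t}}\,(1+o(1))\quad\text{a.s.}$$
So stabilization makes this quotient tend to 1. For pairwise distinct weights the converse holds too.

For counterexamples, say that a pair $(\nu,\nu')$ *oscillates at $c$* under $\mu$ if, with positive probability, $Z_\nu=cZ_{\nu'}>0$ and $\nu-c\nu'$ is infinitely often positive and infinitely often negative.

**3.3 Lemma.** *Let $\mathcal S$ be $\tilde{\mathcal M}$, $\mathcal M$, or the set of factorizable members of either. Suppose that a pair from $\mathcal S$ oscillates at $w_j/w_i$ under $\mu\in\{\lambda,P_1\}$, where $i\ne j$. Then $w$ is not safe for $\mathcal S$. The witnessing class can be a list of all of $\mathcal S$ without repetitions.*

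**Proof.** Give the pair the indices $i$ and $j$. For some $\eta,p>0$, with probability $p$ the oscillation occurs and $\nu_i/\mu\ge\eta$ at all times. Choose a finite set $J\supseteq\{i,j\}$ with $\sum_{k\notin J}w_k<p\eta w_i$.

Each other index $k\in J$ receives the point measure on $0^k1^\infty$, which a.s. vanishes eventually. The indices outside $J$ receive the rest of $\mathcal S$. The probability that one of these ever has $w_k\nu_k\ge\eta w_i\mu$ is less than $p$. So with positive probability MDL alternates between $i$ and $j$ forever. ∎

## 4 Computable Measures

A tie shows up as a corner in the Bayes risk of testing one model against the other. We locate the corner from two supporting lines, an idea familiar from semicomputable geometry [HNS18].

**4.1 Lemma.** *Let $\nu,\nu'$ be computable semimeasures and $\mu$ any measure. If $\mu(Z_\nu=cZ_{\nu'}>0)>0$, then $c\in W$.*

**Proof.** For $u\ge0$ let
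$$h_n(u)=\sum_{\ell(x)=n}\min\{\nu(x),u\nu'(x)\}.$$
These functions are concave, 1-Lipschitz and uniformly computable. The semimeasure inequality gives $h_{n+1}\le h_n$. Hence they decrease to a concave function $h$, uniformly on bounded intervals. For $0<\varepsilon<c$,
$$2h_n(c)-h_n(c+\varepsilon)-h_n(c-\varepsilon)=\sum_{\ell(x)=n}\big(\varepsilon\nu'(x)-|\nu(x)-c\nu'(x)|\big)^+.$$
Drop the strings with $\mu(x)=0$ and write the rest as an expectation. By Fatou's lemma the limit is at least $\varepsilon\,\mathbf E[Z_{\nu'};\,Z_\nu=cZ_{\nu'}]$. So the left derivative of $h$ at $c$ is strictly larger than the right derivative.

Fix an integer $N>c$. For every rational $s$ between the two derivatives,
$$h(c)-sc=\max_{0\le u\le N}\big(h(u)-su\big)=\inf_n\max_{0\le u\le N}\big(h_n(u)-su\big).$$
This number is upper semicomputable. Subtracting its values for two different $s$ shows that a nonzero rational multiple of $c$ lies in $W$. ∎

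Conversely, the two statisticians of the introduction already realize every weakly computable ratio.

**4.2 Proposition.** *For every positive $c\in W$ there are two computable mixtures of Bernoulli measures that oscillate at $c$ under $\lambda$, even with probability one.*

**Proof.** Apply Lemma 2.2 to a computable approximation, and put $a_k=A_{k-1}-A_k$ and $b_k=B_{k-1}-B_k$. There is a constant $C$ with $C^{-1}\le a_k/b_k\le C$. With $\delta_k=2^{-k}$, define
$$\nu=A\lambda+\sum_{k\ge1}a_kP_{(1+\delta_k)/2},\qquad \nu'=B\lambda+\sum_{k\ge1}b_kP_{(1-\delta_k)/2}.$$
The number $A$ need not be computable. Nevertheless $\nu$ is, because $\nu=\lambda+\sum_ka_k(P_{(1+\delta_k)/2}-\lambda)$ and the $k$-th term at $x$ has absolute value at most $\ell(x)2^{-k}$. The same holds for $\nu'$.

Let $S_t$ be the number of ones minus the number of zeros in $x_{1:t}$. Then $\nu/\lambda=A+F_t$ and $\nu'/\lambda=B+G_t$, where
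$$F_t=\sum_ka_k(1-\delta_k^2)^{t/2}\Big(\frac{1+\delta_k}{1-\delta_k}\Big)^{S_t/2},$$
and $G_t$ is the same expression with $b_k$ and $-S_t$. Both are positive $\lambda$-martingales that at most double in one step. Both tend to 0 a.s., since a countable mixture of biased coins is singular to $\lambda$. Thus $Z_\nu=A=cZ_{\nu'}$, and $\nu-c\nu'$ has the sign of $F_t-cG_t$.

Condition on a string $x_{1:n}$ with $S_n=0$. Put $L=2+cC$, and let $\tau$ be the first $t>n$ with $F_t\ge LF_n$. The stopped martingale is bounded by $2LF_n$ and tends to 0 on $\{\tau=\infty\}$. Hence $\tau$ is finite with probability at least $1/(2L)$.

If $t\ge n$ and $S_t\le0$, the formula gives $F_t\le F_n$. Therefore $S_\tau>0$, which in turn gives $G_\tau\le G_n\le CF_n$. It follows that $F_\tau>cG_\tau$.

Now fix $m$. At every zero $n\ge m$ of the random walk, the event "$F_t>cG_t$ for some $t>m$" has conditional probability at least $1/(2L)$. There are a.s. infinitely many zeros, so by Lévy's zero-one law the event has probability one. The opposite sign is treated symmetrically. ∎

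**4.3 Theorem.** *A prior is safe for $\tilde{\mathcal M}$ if and only if none of its odds lies in $W$.*

**Proof.** If no odds lie in $W$, each of the countably many ties in Lemma 3.2 has probability zero by Lemma 4.1. Otherwise apply Proposition 4.2 and Lemma 3.3. ∎

Every positive real has some approximation, possibly a noncomputable one. So the same construction shows that no prior is safe for the set of all measures.

## 5 Factorizable Measures

With independent symbols, a tie can only be approached with finite variation. Such an approach cannot cross a random real infinitely often. For a single computable sequence this observation underlies [RZ05]. We need an averaged form of it.

**5.1 Lemma.** *Let $\nu,\nu'$ be computable semimeasures, $\mu$ a computable measure, and $c\in R$. Almost surely, if $r(x_{1:t})=\nu(x_{1:t})/\nu'(x_{1:t})$ is defined for all $t$ and has finite variation, then $r(x_{1:t})-c$ eventually has constant sign.*

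**Proof.** Fix an integer $N$. Let $X_N$ be the enumerable set of nonempty strings $x$ with $\nu'(x)>0$ along which $r$ has variation less than $N$. For $x=x_{1:t}\in X_N$, let $J_x$ be the open interval between $r(x_{<t})$ and $r(x)$. The function
$$f(u)=\sum_{x\in X_N}\mu(x)\,\mathbf 1[u\in J_x]$$
is lower semicomputable, and $\int f\le N$. The sets $\{f>N2^n\}$ form a Martin-Löf test, so $f(c)<\infty$.

No value of $r$ equals $c$, since $c$ is not computable. Hence $f(c)$ bounds the expected number of sign changes on the event that the total variation is less than $N$. Take the union over $N$. ∎

We use the following theorem of Lévy [Lév31]. If a series of independent random variables $Y_t$ converges a.s. and its sum has an atom, then there are constants $y_t$ with $\prod_t\Pr(Y_t=y_t)>0$.

**5.2 Lemma.** *Let $\mu,\nu,\nu'$ be factorizable and $c>0$. Almost surely on $\{Z_\nu=cZ_{\nu'}>0\}$, the quotient $\nu/\nu'$ has finite variation.*

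**Proof.** Assume that the event has positive probability. Let $D_t$ be the set of symbols on which $\mu_t,\nu_t,\nu'_t$ are all positive. Up to a null set the event lies in $\prod_tD_t$. Conditioning $\mu$ on this set gives a product measure $\bar\mu$.

By Kolmogorov's zero-one law, $Z_\nu Z_{\nu'}>0$ holds $\bar\mu$-a.s. So the series of the independent variables $Y_t=\ln(\nu_t(x_t)/\nu'_t(x_t))$ converges $\bar\mu$-a.s., and its sum has an atom at $\ln c$. Take $y_t$ from Lévy's theorem, and let $E_t\subseteq D_t$ be the set of symbols with $Y_t=y_t$. Then $E=\prod_tE_t$ has positive measure, and $\bar\mu$-a.s. $x_t\in E_t$ for all large $t$.

Fatou's lemma gives
$$\prod_t\nu_t(E_t)\ge\mathbf E[Z_\nu;E]>0,$$
and likewise for $\nu'$. All factors are at most 1, so their logarithms are absolutely summable. Since $y_t=\ln\nu_t(E_t)-\ln\nu'_t(E_t)$, we get $\sum_t|y_t|<\infty$. Hence $\sum_t|Y_t|<\infty$ holds $\bar\mu$-a.s. ∎

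The next lemma belongs to the theory developed in [BL17, Mil17], and we claim no novelty for it.

**5.3 Lemma.** *Every positive $c\in W\setminus R$ has a computable approximation with infinitely many terms on each side of $c$.*

**Proof.** Take a computable approximation $(d_s)$ and intervals $J_k$ as in Solovay's criterion. At stage $s$, output $d_s$. Then, for each $k\le s$ not yet treated with $d_s\in J_k$, output the two endpoints of $J_k$ followed by $d_s$. This adds at most $2\sum_k|J_k|$ to the variation, so the limit is still $c$. Every interval containing $c$ is eventually treated. Finally delete the finitely many nonpositive terms. ∎

**5.4 Theorem.** *A prior is safe for the factorizable computable measures if and only if none of its odds lies in $W\setminus R$.*

**Proof.** Ties at $c\notin W$ have probability zero by Lemma 4.1. On a tie at $c\in R$, Lemmas 5.2 and 5.1 a.s. exclude property (ii) of Lemma 3.2. This proves sufficiency.

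For $c\in W\setminus R$, apply Lemma 2.2 to the approximation from Lemma 5.3. Take the product measures with $\nu_t(1)=\alpha_t$ and $\nu'_t(1)=\beta_t$. Then $\nu(1^t)/\nu'(1^t)=c_t$, so the pair oscillates at $c$ under $P_1$. Apply Lemma 3.3. ∎

This construction also shows that Theorem 6.4 of [PH04], stated there without proof, needs a stronger hypothesis. It asserts stabilization for factorizable classes whenever $\mu$ is *uniformly stochastic*, meaning that its nonzero symbol probabilities are bounded away from zero. The measure $P_1$ has this property, yet two false models can oscillate above it.

The assertion is correct if *all* models are uniformly stochastic measures. In the proof of Lemma 5.2 we then have $\nu_t(E_t)=\nu'_t(E_t)=1$ for large $t$, so on a tie the quotient becomes constant.

## 6 Enumerable Semimeasures

Enumerable semimeasures are computable from $\emptyset'$, but they cannot query it. All they can do is raise their values. We therefore use factors that are at most 1, so that a factor introduced by mistake can be withdrawn.

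**6.1 Lemma.** *Let $(\alpha_k,\beta_k)$ be a $\emptyset'$-computable sequence of pairs of rationals in $(0,1)$. There are a computable sequence $(\hat\alpha_t,\hat\beta_t)$ of such pairs and a set $H=\{t_1<t_2<\dots\}$ with enumerable complement such that $(\hat\alpha_{t_k},\hat\beta_{t_k})=(\alpha_k,\beta_k)$.*

**Proof.** By the limit lemma there are computable guesses $q_{k,s}\in(\mathbb Q\cap(0,1))^2$ that equal $(\alpha_k,\beta_k)$ for all large $s$. Let $s_k$ be the least stage from which the first $k$ guesses no longer change. It is nondecreasing in $k$, and the relation $s\ne s_k$ is enumerable. Take a computable pairing that increases in both arguments. Put $q_{k,s}$ at position $\langle k,s\rangle$, and let $t_k=\langle k,s_k\rangle$. ∎

**6.2 Theorem.** *A prior is safe for $\mathcal M$ if and only if none of its odds lies in $W'$. It is safe for the factorizable members of $\mathcal M$ if and only if none lies in $W'\setminus R'$.*

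**Proof.** Lemmas 4.1 and 5.1 relativize to $\emptyset'$, and Lemma 5.2 involves no computability. Sufficiency follows as before. For necessity we construct oscillating pairs and apply Lemma 3.3.

*The factorizable case.* For positive $c\in W'\setminus R'$, use Lemma 5.3 relative to $\emptyset'$, followed by Lemmas 2.2 and 6.1. Put
$$\nu(1^n)=\prod_{t\le n,\ t\in H}\hat\alpha_t,\qquad\nu'(1^n)=\prod_{t\le n,\ t\in H}\hat\beta_t,$$
and let both vanish on all other strings. These semimeasures are factorizable and enumerable. Along $1^\infty$ their quotient runs through the $c_k$, so they oscillate at $c$ under $P_1$.

*The general case.* For positive $c\in W'$, apply Lemmas 2.2 and 6.1 to any $\emptyset'$-computable approximation. Cut the data into consecutive blocks of the form $1^m0$. For $\alpha=1-\varepsilon\in(0,1)$, define a factor $\phi_{n,\alpha}(x)$ from the part of the $n$-th block contained in $x$:

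| part read | value of $\phi_{n,\alpha}$ |
|---|---|
| nothing | $1$ |
| $1^m$ with $m\ge1$ | $\alpha(1-2^m\varepsilon)^+$ |
| $1^m0$ with $m=0$ or $2^{m+1}\varepsilon\le1$ | $\alpha$ |
| any other $1^m0$ | $0$ |

This is a $\lambda$-supermartingale with values in $[0,1]$. Indeed, after $1^m$ with $m\ge1$, the two successor values either average to the current value or are both zero. Define
$$\nu=\lambda\prod_{t\in H}\phi_{2t-1,\hat\alpha_t},\qquad\nu'=\lambda\prod_{t\in H}\phi_{2t,\hat\beta_t}.$$
Each symbol affects at most one factor, so these are semimeasures. They are enumerable, because only the first $\ell(x)$ blocks matter at $x$ and deleting a factor cannot lower the product.

Let $\varepsilon_k=1-\alpha_k$. The factor of block $2t_k-1$ ends at zero with probability at most $\min\{\frac12,2\varepsilon_k\}$, and similarly for $\nu'$. These bounds are summable and the blocks are independent. So with positive probability no factor ends at zero. On that event $Z_\nu=A$ and $Z_{\nu'}=B$.

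Let $m_k$ be the number of ones in block $2t_k-1$, and let $\rho_k=\sum_{j\ge k}\varepsilon_j$. The independent events $2^{m_k}\varepsilon_k\ge\rho_k$ have probabilities at least $\varepsilon_k/(2\rho_k)$. Every tail of $\sum_k\varepsilon_k/\rho_k$ is at least 1, so the series diverges, and a.s. infinitely many of the events occur.

When one occurs, we have $m_k\ge1$ and $1-2^{m_k}\varepsilon_k\le1-\rho_k<A/A_k$. If no factor ends at zero, then just before the last symbol of that block
$$\frac\nu{\nu'}=\frac{A_k(1-2^{m_k}\varepsilon_k)}{B_{k-1}}<\frac AB=c.$$
In the same way the even blocks give $\nu/\nu'>c$ infinitely often. Thus the pair oscillates at $c$ under $\lambda$. ∎

**6.3 Corollary.** *A prior is safe exactly when its odds avoid the following sets.*

| | factorizable models | all models |
|---|---|---|
| computable measures | $W\setminus R$ | $W$ |
| enumerable semimeasures | $W'\setminus R'$ | $W'$ |

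*In particular, no lower or upper semicomputable prior is safe for $\tilde{\mathcal M}$, and no limit computable prior is safe for $\mathcal M$.*

**6.4 Example.** Let $v$ be a prior with rational values, such as $v_i=2^{-K(i)}$. It is unsafe in all four senses. For $\theta\in(0,1)$ put
$$w_i=v_i\,\frac{i+\theta}{i+1},$$
which lengthens each codeword by less than one bit. All odds are images of $\theta$ under invertible fractional linear maps with rational coefficients. These maps preserve membership in $W$ and $W'$, which are fields. They also preserve randomness, being computable and locally bi-Lipschitz.

Take $v_i=2^{-K(i)}$. Then $\theta=\Omega$ gives an enumerable prior that is safe for factorizable computable measures, but not for mixtures of Bernoulli measures. A limit computable $\theta\notin W$ gives a limit computable prior that is safe for all of $\tilde{\mathcal M}$.

## 7 Universal Priors

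In universal induction the weights come attached to programs, so only one assignment of models matters. An *index* of a computable measure is a program that computes it to any requested precision. A prior $m$ on programs gives the class $\tilde{\mathcal M}$ the weights
$$w_\nu=\max\{m(e):e\text{ is an index of }\nu\}.$$
The choice $m(e)=2^{-K_U(e)}$, for a universal prefix machine $U$, yields the *canonical weights*.

**7.1 Example.** Take the pair from Proposition 4.2 with $c=1$. Let $V(00)$ and $V(01)$ be indices of its members, and let $V(1^np)=U(p)$ with $n\ge2$. By Ville's inequality, canonical MDL for the universal machine $V$ fails to stabilize on a fair coin with probability at least $1-2^{2-n}/A$.

For $\mathcal M$, one can force stabilization by giving a dominant mixture a large weight. The class $\tilde{\mathcal M}$ has no dominant element, so this is not possible there. Instead we give every measure a heavier substitute, and let the substitutes steer away from ties with each other. Since a program may never finish, no substitute can wait for another. At each string, the one that is defined later does the steering.

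**7.2 Construction.** Let $p_1,p_2,\dots$ be a computable list of the domain of $U$ without repetitions. Let $\theta$ be 1 or $\Omega$, and let $\theta_n\in[0,1]$ be computable nondecreasing rationals with limit $\theta$. Put
$$u_i=2^{-\ell(p_i)-1}\,\frac{i+\theta}{i+1},\qquad z_{ij}=\frac{u_j}{u_i+u_j}.$$
Replacing $\theta$ by $\theta_n$ gives rationals $z_{ij,n}$ that converge monotonically to $z_{ij}$.

*Rounding.* If $U(p_i)$ is an index of $\nu$, put $\bar\nu=(\nu+\lambda)/2$. Compute positive rational probabilities $f_i(\cdot|x)$ with $f_i(a|x)\ge(1-2^{-\ell(x)-2})\bar\nu(a|x)$. They define a measure $f_i\ge\nu/4$.

Run this procedure for all $i$ in parallel, one output at a time, each $i$ treating the strings in order of length. If $U(p_i)$ is not an index, the procedure may stall, but whatever it outputs is a positive rational probability vector. We say that $i$ *moves at $x$* when $f_i(\cdot|x)$ appears, and that $i$ is *total* if it moves at every string.

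*Steering.* Along with $f_i$ we define a perturbed version $\tilde f_i$, with $\tilde f_i(\epsilon)=1$, and set
$$g_i=\frac{f_i+\tilde f_i}2,\qquad\sigma_i=\frac{\tilde f_i}{f_i+\tilde f_i},\qquad M_{ij}=\frac{g_i}{g_i+g_j}.$$
Each unordered pair $\{i,j\}$ has a counter $\tau_{ij}(x)$, with $\tau_{ij}(\epsilon)=1$, and a tolerance $\delta_{ij}(x)=2^{-i-j-2}/\tau_{ij}(x)$. The pair is *close* at $x$ if $|M_{ij}(x)-z_{ij,\ell(x)}|\le\delta_{ij}(x)$. This condition is symmetric in $i$ and $j$.

Suppose that $i$ moves at $x$. Let $J$ be the finite set of those $j$ that have already moved at $x$ and are close to $i$ there. Put $s=\min_af_i(a|x)$ and $D=\sum_{j\in J}\delta_{ij}(x)\le\frac18$. Define
$$\tilde f_i(1|x)=f_i(1|x)+\eta s,\qquad\tilde f_i(0|x)=f_i(0|x)-\eta s,$$
where the rational $\eta\in[-2D,2D]$ is chosen so that
$$|g_i(1|x)-g_j(1|x)|\ge\sigma_i(x)\,\delta_{ij}(x)\,s\quad\text{for all }j\in J.\tag{1}$$
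This is possible because $g_i(1|x)=f_i(1|x)+\sigma_i(x)\eta s$, so each $j$ excludes only an interval of length $2\delta_{ij}(x)$. Finally, for both symbols $a$, set $\tau_{ij}(xa)=\tau_{ij}(x)+s$ if $j\in J$. For every other $j$ that has moved at $x$, set $\tau_{ij}(xa)=\tau_{ij}(x)$.

All of this is effective. So there is a computable injection $i\mapsto e(i)$ such that $e(i)$ is an index of $g_i$ if $i$ is total, and is not an index otherwise.

The counters are designed so that along any sequence the squared perturbations are summable, while the perturbations of a pair with unbounded counter are not. The first fact keeps the steering affordable. The second conflicts with the finite local time of a bounded martingale, for which we use a discrete form of Tanaka's argument.

**7.3 Lemma.** *Let $i\ne j$ be total and $\pi=(g_i+g_j)/2$. Then $\pi$-almost every sequence with $M_{ij}(x_{1:t})\to z_{ij}$ is an atom of $\pi$ along which $g_i/g_j$ has finite variation.*

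**Proof.** *Step 1: $\sigma_i$ stays away from zero.* Fix a sequence, and let $\eta_t,s_t,J_t$ belong to the move of $i$ at $x_{1:t}$. Whenever $k\in J_t$, the counter $\tau_{ik}\ge1$ grows by $s_t\le\frac12$. Since $s/\tau^2\le2\big(\frac1\tau-\frac1{\tau+s}\big)$, we have
$$\sum_{t:\,k\in J_t}\frac{s_t}{\tau_{ik}(x_{1:t})^2}\le2.$$
Minkowski's inequality yields $(\sum_t\eta_t^2s_t)^{1/2}\le2\sqrt2\sum_k2^{-i-k-2}\le1$.

The Kullback–Leibler divergence $D(f_i(\cdot|x)\|\tilde f_i(\cdot|x))$ is at most $\sum_a(\eta s)^2/\tilde f_i(a|x)\le3\eta^2s$. By the chain rule $D(f_i\|\tilde f_i)\le3$. Hence $f_i\ll\tilde f_i$, and so $g_i\ll\tilde f_i$. Therefore $\sigma_i$ converges $g_i$-a.s. to $\frac12\,d\tilde f_i/dg_i>0$. The same holds for $j$.

Let $T$ be the event $M_{ij}\to z_{ij}$. On $T$, both $g_i$ and $g_j$ have positive density with respect to $\pi$. So $\pi$-almost every sequence in $T$ has a number $\kappa\in(0,1)$ that bounds $\sigma_i$, $\sigma_j$ and $M_{ij}(1-M_{ij})$ from below at all times.

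*Step 2: a convexity bound.* Drop the indices $i,j$ and write $M_t,z_t,\delta_t,\tau_t$ for the values at $x_{1:t}$. The process $M_t$ is a $\pi$-martingale. Put $\psi(y,\delta)=\sqrt{y^2+\delta^2}$ and
$$\Gamma_t=\mathbf E_\pi\big[\psi(M_{t+1}-z_t,\delta_t)\,\big|\,x_{1:t}\big]-\psi(M_t-z_t,\delta_t)\ge0.$$
The function $\psi$ is 1-Lipschitz in each argument and lies in $[0,2]$ here. The sequences $z_t$ and $\delta_t$ are monotone in $[0,1]$. Telescoping gives $\mathbf E_\pi\sum_t\Gamma_t\le4$, so $\sum_t\Gamma_t<\infty$ a.s.

On $|y|\le2\delta$ we have $\partial_y^2\psi\ge1/(12\delta)$. For $|y|\le\delta$ and every $\Delta$, it follows that
$$\psi(y+\Delta,\delta)-\psi(y,\delta)-\Delta\,\partial_y\psi(y,\delta)\ge\tfrac1{24}\min\{\Delta^2/\delta,|\Delta|\}.\tag{2}$$
This is Taylor's formula for $|\Delta|\le\delta$, and it extends to larger $|\Delta|$ by convexity.

*Step 3: a tie forces an atom.* From now on, $s_t$ refers to whichever of $i,j$ moves later at $x_{1:t}$, and $a_t$ is a symbol attaining the minimum that defines $s_t$. Put $d_t=|g_i(1|x_{1:t})-g_j(1|x_{1:t})|$. Then $\pi(a_t|x_{1:t})\le2s_t+d_t$, and Bayes' rule gives
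$$|M_{t+1}-M_t|=\frac{M_t(1-M_t)\,d_t}{\pi(x_{t+1}|x_{1:t})}.\tag{3}$$

Consider a sequence in $T$ that has a bound $\kappa$ as in Step 1 and satisfies $\sum_t\Gamma_t<\infty$. At a close time, take the conditional expectation of (2) and keep only the contribution of $a_t$. By (3),
$$24\,\Gamma_t\ge\min\Big\{\frac{\kappa^2d_t^2}{\delta_t(2s_t+d_t)},\ \kappa d_t\Big\}.\tag{4}$$
The right side increases with $d_t$, and (1) gives $d_t\ge\kappa\delta_ts_t$. Hence $24\,\Gamma_t\ge\kappa^4\delta_ts_t/3$.

So the sum of $s_t/\tau_t$ over the close times is finite. This sum bounds $\ln\tau_t$, so the counter is bounded and $\delta_t$ stays away from zero. Since $M_t-z_t\to0$, all large times are close. The boundedness of the counter now gives $\sum_ts_t<\infty$.

At close times with $d_t\ge s_t$, inequality (4) gives $24\,\Gamma_t\ge\kappa^2d_t/3$. Hence also $\sum_td_t<\infty$, and therefore $\sum_t\pi(a_t|x_{1:t})<\infty$. By the conditional Borel–Cantelli lemma, almost every such sequence has $x_{t+1}\ne a_t$ for all large $t$. It is then an atom of $\pi$. By (3), $M_t$ has finite variation, and so does $g_i/g_j=M_t/(1-M_t)$. ∎

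**7.4 Theorem.** *Consider MDL over the class $\tilde{\mathcal M}$ of all computable measures.*

*(i) There is a universal prefix machine whose canonical weights make MDL stabilize, for every computable $\mu$, on $\mu$-almost every sequence that is not an atom of $\mu$.*

*(ii) There is an enumerable prior $m$ on programs, within a constant factor of $2^{-K}$, for which MDL stabilizes $\mu$-a.s. for every computable $\mu$. In particular $\varrho^{\rm hyb}(x_t|x_{<t})/\mu(x_t|x_{<t})\to1$ a.s.*

**Proof.** Put $m(e)=\max\{2^{-K_U(e)-6},u_i\}$ if $e=e(i)$, and $m(e)=2^{-K_U(e)-6}$ for all other $e$. This is an enumerable prior. By the coding theorem it is within a constant factor of $2^{-K}$. For $\theta=1$ it equals $2^{-K_V}$, where $V$ is the universal machine with $V(0p_i)=e(i)$ and $V(1^6p)=U(p)$.

Let $p_i$ be a shortest $U$-program for an index $e$ of a measure $\nu$. Then $i$ is total, $g_i$ is positive, and $u_ig_i\ge2^{-K_U(e)-5}\nu$. So a measure whose weight has the form $2^{-K_U(e)-6}$, with $e$ one of its indices, is never maximizing. Every maximizing element is therefore some $g_i$ with weight $u_i$.

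Suppose that MDL does not stabilize. By Lemma 3.2 there are a.s. total $i\ne j$ such that $g_i,g_j$ tie at $c=u_j/u_i$ and the sign of $g_i-cg_j$ does not become constant. On the tie we have $M_{ij}\to z_{ij}$ and $0<Z_\pi<\infty$, where $\pi=(g_i+g_j)/2$.

Since $\pi(N)\ge\mathbf E[Z_\pi;N]$ for every event $N$, the $\pi$-null subsets of the tie are $\mu$-null. So Lemma 7.3 applies $\mu$-a.s. there. The sequence is an atom of $\pi$, and hence of $\mu$ because $Z_\pi<\infty$. With $\theta=1$ this proves (i).

With $\theta=\Omega$, the number $c$ is random, as in Example 6.4. Lemma 7.3 shows that $g_i/g_j$ has finite variation, so by Lemma 5.1 the sign a.s. becomes constant. Hence failure has probability zero, which proves (ii). ∎

Our argument does not decide the case of atoms under canonical weights.

**7.5 Problem.** *Is there a universal prefix machine whose canonical weights make MDL over $\tilde{\mathcal M}$ stabilize on every computable sequence?*

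## 8 Conclusions

We have determined which priors force the MDL estimator to stabilize, for computable measures and for enumerable semimeasures, with and without independence. The answer depends only on the arithmetic nature of the odds. Convergence bounds for static and dynamic MDL change by at most a constant factor when each code length changes by one bit. The guarantee of stabilization can be gained or lost by such a change.

Random odds suffice for independent symbols, because a tie is then approached with finite variation. Under dependence, rare large excursions cross even a random level infinitely often, and this already happens for mixtures of coins. No semicomputable prior protects against every assignment of computable models. An enumerable universal prior built together with its models does make MDL settle on one hypothesis for every computable source. Our proofs give no bound on the time of the last change.

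## References

[AWZ00] K. Ambos-Spies, K. Weihrauch, X. Zheng. Weakly computable real numbers. *Journal of Complexity* 16, 2000.

[BC91] A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Information Theory* 37, 1991.

[BL17] G. Barmpalias, A. Lewis-Pye. Differences of halting probabilities. *J. Computer and System Sciences* 89, 2017. arXiv:1604.00216.

[DH10] R. Downey, D. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[HNS18] M. Hoyrup, D. Nava Saucedo, D. Stull. Semicomputable geometry. *ICALP*, 2018.

[Hut09] M. Hutter. Discrete MDL predicts in total variation. *NIPS*, 2009. arXiv:0909.4588.

[Lév31] P. Lévy. Sur les séries dont les termes sont des variables éventuelles indépendantes. *Studia Mathematica* 3, 1931.

[LH14] J. Leike, M. Hutter. Indefinitely oscillating martingales. *ALT*, 2014. arXiv:1408.3169.

[LMTY26] Q. Li, X. Mao, S.-H. Teng, G. Yang. Prediction under imperfect compression: a theory of approximate MDL. arXiv:2606.04834, 2026.

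[Mil17] J. S. Miller. On work of Barmpalias and Lewis-Pye: a derivation on the d.c.e. reals. In *Computability and Complexity*, LNCS 10010, 2017.

[Mlv20] A. Milovanov. Predictions and algorithmic statistics for infinite sequences. arXiv:2005.03467, 2020.

[PH04] J. Poland, M. Hutter. Convergence of discrete MDL for sequential prediction. *COLT*, 2004. arXiv:cs/0404057, whose numbering we follow.

[PH05] J. Poland, M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Trans. Information Theory* 51, 2005.

[RZ05] R. Rettinger, X. Zheng. Solovay reducibility on d-c.e. real numbers. *COCOON*, 2005.
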